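# What subordinates can keep in a hierarchical venture when followers have needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a rule for sharing the revenue of a hierarchy covers needs, pays higher ranks at least as much as lower ranks (net of needs), and is neutral to splits by the top agent, then the top agent takes the whole surplus. We determine how much subordinates can recover when splitting only has to be unprofitable, given that each follower has a need of one unit to be paid for. With exact order preservation, we find the largest possible average net award of the subordinates in every problem. It is logarithmic in the surplus per subordinate, $\sigma$. If each agent is only guaranteed a fraction $\alpha\in(0,1)$ of the net award of anyone below him, the optimum has order $\sqrt{\ln\sigma}\,\exp\sqrt{2\ln(1/\alpha)\ln\sigma}$, and we obtain the leading constant. If the fraction is $m^{-\beta}$ in hierarchies of $m$ agents, with $0<\beta<1$, we obtain the exact order of the optimum in two-agent problems. Finally, with a constant fraction and lowest rank consistency, we give a sharp constant bound for two-agent problems with null needs and an unproductive boss, provided the subordinate's award is nondecreasing in his revenue.

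## 1 Introduction

Organizations usually pay more at higher ranks, and whoever heads an organization can usually add ranks to it. Together, these two features invite the head to appoint followers and collect their pay. In this paper, we ask how much a sharing rule can leave to the other members if it has to deter that move.

We work in the model of Arribillaga, Moreno-Ternero and Neme (2026), who add individual needs to the hierarchical ventures of Hougaard et al. (2017). Their need-adjusted geometric rules satisfy *highest rank splitting neutrality*: subordinates are unaffected when the top agent divides his revenue and need with a follower. Their need-adjusted serial rule satisfies *hierarchical order preservation*: awards net of needs weakly increase with rank. Their Theorem 2(ii) shows that a rule covering needs has both properties only if it gives the entire surplus to the top.

That argument uses arbitrarily many followers, all of them free. But followers have needs too. We suppose that each one costs a fixed amount, which we take as the unit of money, and we only ask that splitting be unprofitable. We also relax order preservation, so that in a hierarchy of $m$ agents each one gets at least a fraction $a_m$ of the net award of anyone below him. For a two-agent problem with a large surplus $S$, the most that such a rule can give the subordinate above his need, while covering all needs, is as follows.

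| Guaranteed fraction $a_m$ | Largest net award |
|---|---|
| $1$ | $\ln S+1+\gamma+o(1)$, with $\gamma$ Euler's constant |
| $\alpha\in(0,1)$ | $(C_\alpha+o(1))\sqrt{\ln S}\,\exp\sqrt{2\ln(1/\alpha)\ln S}$ |
| $m^{-\beta}$, $0<\beta<1$ | order $S^{\kappa(\beta)}$, or $(S/\ln S)^{\kappa(\beta)}$ at countably many $\beta$ |
| summable | order $S$ |

The constant $C_\alpha$ and the exponent $\kappa(\beta)<1$ are explicit. Each row combines a bound on all rules with a rule that attains it, and the first two rows extend to any number of agents. None of these bounds assumes linearity, continuity, independence or consistency.

The bounds are low because a rule cannot tell a follower from a genuine subordinate. Order preservation forces it to pay the followers. Their awards must then be protected against a further split, which forces it to pay the next followers, and so on. Under exact order preservation, a single split only yields the bound $2\sqrt S$. The logarithm comes from the repetition.

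We then add *lowest rank consistency*, an axiom shared by the geometric and serial rules. With a constant fraction $\alpha$, consider a lone subordinate with no need and an unproductive boss. If his award is nondecreasing in his revenue, it never exceeds $1+1/\alpha$ units, and this constant is sharp.

Our results are related to the literature on false identities. The idea of seeking the best rule that deters them at a given cost appears in Wagman and Conitzer (2008), for voting. Mazorra and Della Penna (2023) develop a general framework with costly identities, although their optimal reward rule must work for every cost and discards part of the reward. For referral rewards, Emek et al. (2011) point out a conflict between split-proofness and guaranteeing an agent a fraction of his recruits' rewards (see also Babaioff et al., 2012, and Chen et al., 2013). Nath et al. (2012) allow a multiplicative gain from splitting, guarantee each agent on a chain a fraction of his immediate successor's reward, and arrive at geometric mechanisms. A guarantee between neighbours compounds into an exponentially small $a_m$, which belongs to the last row of the table. Those papers let any participant split, whereas here only the top agent does. We are not aware of counterparts of the first three rows.

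Section 2 presents the model and the axioms. Section 3 contains the bounds and the rules attaining them. Section 4 lets followers declare their needs to the venture, and discusses independence axioms.

## 2 The model

A **problem** is a triple $P=(M,r,z)$. Here $M=\{1,\dots,m\}$ is a linear hierarchy, $r\in\mathbb R^m_+$ is a profile of **revenues**, and $z\in\mathbb R^m_+$ is a profile of **needs**, with $z\le r$. Agent $m$ is the **top agent** and the others are the **subordinates**. Agents are identified by their ranks. The set of problems is $\mathcal Z$. A **rule** $\phi$ selects for each problem a vector in $\mathbb R^m_+$ whose coordinates add up to $\sum_i r_i$.

We write
$$S=\sum_{i\in M}(r_i-z_i),\qquad y_i=\phi_i(P)-z_i,\qquad \bar y=\frac1{m-1}\sum_{i<m}y_i$$
for the **surplus**, the **net awards**, and the subordinates' average net award. Statements about subordinates presuppose $m\ge2$. We also write $x_+=\max\{x,0\}$.

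The first axiom says that needs are covered.

**Needs Lower Bound**: In each problem, $y_i\ge0$ for each $i\in M$.

A **$k$-split** of $P$, for $k\ge1$, is a problem $P'=(\{1,\dots,m+k\},r',z')$ in which agents $1,\dots,m-1$ keep their revenues and needs, and
$$\sum_{j\ge m}r'_j=r_m,\qquad \sum_{j\ge m}z'_j=z_m.$$
Highest rank splitting neutrality says that $1$-splits, and hence all splits, leave the awards of agents $1,\dots,m-1$ unchanged. We suppose instead that the top agent must cover, out of his own pocket, a need $c>0$ for each follower. The axiom asks that he gain nothing after doing so.

**$c$-Splitting-Proofness**: For each problem $P$ and each $k$-split $P'$ of it,
$$\sum_{j\ge m}\phi_j(P')-kc\le\phi_m(P).$$

As total revenue is the same in both problems, this is equivalent to
$$\sum_{i<m}y_i(P')\ \ge\ \sum_{i<m}y_i(P)-kc. \tag{1}$$
Thus, splitting neutrality implies the axiom for every $c>0$.

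Next, let $a=(a_m)_{m\ge2}$ be a nonincreasing sequence in $(0,1]$.

**$a$-Order Preservation**: In each problem with $m$ agents, $y_j\ge a_m y_i$ whenever $j>i$.

Hierarchical order preservation is the case $a_m\equiv1$. The need-adjusted geometric rule with retention share $\lambda\in(0,1)$ satisfies the axiom with $a_m=(1-\lambda)^{m-1}$.

Given $a$, a rule is **admissible** if it satisfies these three axioms. **We measure money so that $c=1$.** A bound $F(S)$ below reads $cF(S/c)$ in other units.

The last axiom is used only in Section 3.4.

**Lowest Rank Consistency**: Let $m\ge2$. Delete agent $1$ and change the revenue of agent $2$ to $r_2+r_1-\phi_1(P)$. If the resulting problem is in $\mathcal Z$, each remaining agent receives the same award there as in $P$.

All our upper bounds use the same sequence of problems. Given $P$ and $n\ge m-1$, let $P_n$ be the problem with $n$ subordinates obtained by inserting agents with zero revenue and zero need just below the top. Then $P_{m-1}=P$, and $P_n$ is an $(n-k)$-split of $P_k$ whenever $m-1\le k<n$. We denote the net awards in $P_n$ by $y^n_i$, and put $Y_n=\sum_{i\le n}y_i^n$.

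## 3 The main results

### 3.1 The harmonic rule

We begin with exact order preservation. For $m\ge2$, let
$$h_m(S)=\min_{n\ge m-1}\left\{\frac S{n+1}+\sum_{j=m-1}^{n-1}\frac1j\right\}.$$
The minimum exists because the harmonic series diverges.

**Harmonic rule**: Each subordinate $i$ receives $z_i+h_m(S)$, and the top agent receives the rest.

**Example 1.** Consider two agents, of whom only the subordinate is productive. The serial and balanced-transfer rules of Arribillaga et al. (2026) give him a net award of $S/2$. The harmonic rule agrees with them exactly when $S\le6$. For $S=10^6$, it gives him about $15.39$.

The next result shows that no admissible rule gives more.

**Theorem 1.** *Let $a_m\equiv1$.*

*(i) Each admissible rule satisfies $\bar y\le h_m(S)$ in each problem.*

*(ii) The harmonic rule is admissible. In each problem, its vector of net awards weakly Lorenz dominates that of every admissible rule.*

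*(iii) If $S\ge m$, then $1\le h_m(S)-\ln(S/m)\le3$. Moreover, $h_2(S)=\ln S+1+\gamma+o(1)$ as $S\to\infty$.*

*Proof of (i):* By order preservation and (1),
$$\frac{Y_{n+1}}{n+1}\ \ge\ \frac1n\sum_{i\le n}y_i^{n+1}\ \ge\ \frac{Y_n}n-\frac1n .$$
Order preservation also gives $Y_n/n\le S/(n+1)$. Hence, for each $n\ge m-1$,
$$\bar y-\sum_{j=m-1}^{n-1}\frac1j\ \le\ \frac{Y_n}{n}\ \le\ \frac S{n+1}.\qquad\blacksquare$$

*Proof of (ii):* As $0\le h_m(S)\le S/m$, needs lower bound and order preservation hold. Restricting the minimum to $n\ge m+k-1$ gives
$$h_m(S)\le h_{m+k}(S)+\sum_{j=m-1}^{m+k-2}\frac1j\le h_{m+k}(S)+\frac k{m-1}, \tag{2}$$
which yields (1).

Under any admissible rule, net awards are nondecreasing in rank and add up to $S$. For $k<m$, the $k$ smallest add up to at most $k\bar y\le kh_m(S)$, which is their sum under the harmonic rule. $\blacksquare$

*Proof of (iii):* The sum in the definition of $h_m$ is at least $\ln\frac n{m-1}\ge\ln\frac{n+1}m$. The lower bound follows from $x-\ln x\ge1$, with $x=S/(n+1)$. For the upper bound, take $n=\lfloor S\rfloor$. The first term is then at most $1$, and the sum is at most $2+\ln(S/m)$.

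For $m=2$, this upper bound forces the minimizing $n$ to tend to infinity with $S$. As $n\to\infty$, the expression in braces equals $\ln S+\gamma+(x-\ln x)+o(1)$. Finally, $n=\lfloor S\rfloor$ gives $x\to1$. $\blacksquare$

Since $c\,h_m(S/c)\to0$ as $c\to0$, Theorem 2(ii) of Arribillaga et al. (2026) is the limiting case. Needs lower bound is not listed in their statement, but their proof invokes it, and it is needed. Indeed, for $m\ge2$ one could give zero to agent $1$, their needs to the other subordinates, and the rest to the top agent. That rule satisfies splitting neutrality and hierarchical order preservation.

### 3.2 Capped rules

When $a_m<1$, it pays to treat subordinates unequally. We provide two lemmas for this case. The first restricts all admissible rules, and the second constructs some.

**Lemma 1.** *Fix an admissible rule and a problem, and let $W_n=Y_n+n$ for $n\ge m-1$. Then $W_n\le S+n$, and*
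$$W_n-W_{n-1}\ \ge\ a_{n+1}\,\frac{(W_k-n)_+}{k}\qquad\text{whenever } m-1\le k<n. \tag{3}$$

*Proof:* The first claim is needs lower bound for the top agent of $P_n$. By (1),
$$\sum_{i\le k}y_i^n\ge Y_k-(n-k)=W_k-n.$$
Taking $k=n-1$ gives $W_n-W_{n-1}\ge y^n_n$. For general $k$, some $i\le k$ has $y_i^n\ge(W_k-n)_+/k$. As $P_n$ has $n+1$ agents, $y_n^n\ge a_{n+1}y_i^n$. $\blacksquare$

A **schedule** for a budget $B\ge0$ is a sequence $w_1\ge w_2\ge\dots\ge0$ such that
$$\sum_{j\ge1}w_j\le B \tag{4}$$
and
$$\sum_{j\ge1}\Big(w_j-\frac{w_m}{a_m}\Big)_+\le m\qquad\text{for each } m\ge2. \tag{5}$$
The zero sequence is always a schedule. Suppose that a schedule $w(B)$ has been chosen for each $B$. The following rule starts from the schedule and withholds one unit per member of the hierarchy, taking it from the largest entries.

**Capped rule**: In a problem with $m\ge2$ agents, let $w=w(S)$, and let $v$ be the smallest nonnegative number with $\sum_{j<m}(w_j-v)_+\le m$. Each subordinate $j$ receives $z_j+\min\{w_j,v\}$, and the top agent receives the rest.

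**Lemma 2.** *Each capped rule is admissible, and gives each subordinate a net award of at least $w_{m-1}(S)-2$.*

*Proof:* If $\sum_{j<m}w_j\le m$, then $v=0$. Otherwise, exactly $m$ is withheld. In both cases,
$$\sum_{j<m}y_j=\Big(\sum_{j<m}w_j-m\Big)_+. \tag{6}$$
A $k$-split has the same surplus, and hence the same schedule, and at most $m+k$ is withheld in it. The original subordinates therefore keep at least $(\sum_{j<m}w_j-m-k)_+$. This proves (1).

By (5), $v\le w_m/a_m$. Hence $a_mv\le y_j\le v$ for each subordinate $j$. By (4),
$$y_m\ge S-\sum_{j<m}w_j\ge w_m\ge a_mv.$$
This proves needs lower bound and order preservation. Finally, $(m-1)(w_{m-1}-v)\le m$, so $v\ge w_{m-1}-2$, and the last claim follows. $\blacksquare$

Let $V(S)$ be the supremum of $y_1$ over all admissible rules and all two-agent problems with surplus $S$. We write $F\asymp G$ if $F/G$ eventually lies between two positive constants depending only on $a$. The lemmas tell us when a subordinate can keep a fixed share of the surplus.

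**Proposition 1.** *If $\sum_m a_m<\infty$, then $V(S)\asymp S$. Otherwise, $V(S)=o(S)$.*

*Proof:* In the first case, put $a_1=1$ and $w_j=Ba_j/\sum_{i\ge1}a_i$. This is a schedule, as $w_m/a_m=w_1$. Lemma 2 gives the lower bound, and clearly $V(S)\le S$.

In the second case, let $y=y_1\ge4$ and $n=\lfloor y/2\rfloor$. Lemma 1, with $k=1$, gives
$$S\ge W_n-n\ge\frac y2\sum_{j=2}^na_{j+1}.$$
The sum diverges as $y\to\infty$. $\blacksquare$

### 3.3 Between a logarithm and a share

We now turn to non-summable sequences, starting with the constant ones. Fix $\alpha\in(0,1)$ and let $L=\ln(1/\alpha)$. For $\sigma>1$, define
$$\Psi_\alpha(\sigma)=\frac{\sqrt\alpha}{e}\,\sqrt{\frac{2\ln\sigma}{L}}\ \exp\sqrt{2L\ln\sigma}.$$
This function grows faster than every power of $\ln\sigma$, and more slowly than every positive power of $\sigma$.

**Theorem 2.** *Let $a_m\equiv\alpha\in(0,1)$, and write $\sigma=S/(m-1)$.*

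*(i) For each admissible rule, each problem and each integer $t\ge1$,*
$$\bar y\ \le\ 2\alpha^{-t}+\alpha^{-(t-1)/2}\,(t!\,\sigma)^{1/t}. \tag{7}$$
*Consequently, $\bar y\le(1+o(1))\Psi_\alpha(\sigma)$.*

*(ii) There is an admissible rule giving every subordinate a net award of at least $(1-o(1))\Psi_\alpha(\sigma)$.*

*The terms $o(1)$ depend only on $\alpha$ and $\sigma$, and vanish as $\sigma\to\infty$.*

In the proof we put $\tau=\sqrt{2\ln\sigma/L}$, so that $\ln\sigma=L\tau^2/2$ and $\Psi_\alpha(\sigma)=e^{-1}\tau\alpha^{1/2-\tau}$.

*Proof of (i):* We may assume that $\bar y>2\alpha^{-t}$. Let $d_j=\bar y+1$ for $j\le m-1$, and $d_j=W_j-W_{j-1}$ for $j\ge m$. Then $W_k=d_1+\dots+d_k$ for $k\ge m-1$. For $2\le u\le\bar y+1$, let
$$K(u)=\sup\{k:\ d_1,\dots,d_k\ge u\}.$$
The function $K$ is nonincreasing and at least $m-1$. If $k\ge m-1$ and $d_1,\dots,d_k\ge2$, then $2k\le W_k\le S+k$. Hence $K(u)\le S$.

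We claim that
$$K(u)\ \ge\ \int_{u/\alpha}^{\bar y}K(x)\,dx\qquad\text{for } 2\le u\le\alpha\bar y. \tag{8}$$
Let $I$ be the integral, $v=u/\alpha$ and $k=K(v)$. For $v\le x\le\bar y+1$, at least $K(x)$ of the numbers $d_1,\dots,d_k$ are at least $x$. Therefore,
$$W_k-kv=\sum_{j\le k}(d_j-v)\ \ge\ \int_v^{\bar y+1}K(x)\,dx\ \ge\ I+1.$$
If $k<n\le I+1$, then (3) gives $d_n\ge\alpha v=u$. If $n\le k$, then $d_n\ge v\ge u$. Thus $K(u)\ge\lfloor I+1\rfloor\ge I$, as claimed.

It follows by induction on $s\ge0$ that
$$K(u)\ \ge\ (m-1)\,\alpha^{s(s-1)/2}\,\frac{(\bar y-u\alpha^{-s})^s}{s!}\qquad\text{for } 2\le u\le\alpha^s\bar y .$$
The case $s=0$ is $K\ge m-1$. For the inductive step, insert the bound into (8) and use
$$\int_{u/\alpha}^{\alpha^s\bar y}(\bar y-x\alpha^{-s})^s\,dx=\alpha^s\,\frac{(\bar y-u\alpha^{-s-1})^{s+1}}{s+1}.$$
Taking $s=t$ and $u=2$, and recalling that $K(2)\le S$, we obtain (7).

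Now let $t=\lceil\tau\rceil$. The first term in (7) is at most $2\alpha^{-\tau-1}=o(\Psi_\alpha(\sigma))$. The logarithm of the second is
$$\frac{L(t-1)}2+\frac{L\tau^2}{2t}+\frac{\ln t!}{t}=L\tau-\frac L2+\frac{L(t-\tau)^2}{2t}+\frac{\ln t!}t .$$
By Stirling's formula, this equals $L\tau-L/2+\ln\tau-1+o(1)$, which is $\ln\Psi_\alpha(\sigma)+o(1)$. $\blacksquare$

*Proof of (ii):* For $v\ge0$, let
$$\ell(v)=\sqrt{\frac L{2\pi}}\int_{-\infty}^{\infty}\alpha^{x^2/2}\exp\!\big(-v\alpha^{x-1/2}\big)\,dx .$$
This function is continuous and decreases strictly from $\ell(0)=1$ to $0$. Exchanging the order of integration and then shifting $x$ by one, we get, for $u\ge0$,
$$\int_{u/\alpha}^\infty\ell(v)\,dv=\sqrt{\frac L{2\pi}}\int_{-\infty}^\infty\alpha^{(x-1)^2/2}\exp\!\big(-u\alpha^{x-3/2}\big)\,dx=\ell(u). \tag{9}$$

Let $w_j=\ell^{-1}(j/B)$ for $j\le B$, and $w_j=0$ for $j>B$. For each $v\ge0$, at most $B\ell(v)$ entries exceed $v$. By (9),
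$$\sum_j(w_j-u/\alpha)_+=\int_{u/\alpha}^\infty\#\{j:w_j>v\}\,dv\le B\ell(u).$$
Taking $u=0$ gives (4). Taking $u=w_m$ gives (5), because $B\ell(w_m)=\min\{m,B\}$. By Lemma 2, the corresponding capped rule is admissible and, for $\sigma\ge1$, gives each subordinate at least $\ell^{-1}(1/\sigma)-2$.

To estimate this amount, fix $\varepsilon\in(0,1)$ and let $v=(1-\varepsilon)\Psi_\alpha(\sigma)$. On the interval $\tau-\frac1L\le x\le\tau-\frac1L+\frac1\tau$, we have
$$v\alpha^{x-1/2}\le(1-\varepsilon)\tau\qquad\text{and}\qquad \frac{Lx^2}2\le\ln\sigma-\tau+O(1),$$
where the first inequality uses $\alpha^{-1/L}=e$. Integrating over this interval alone gives
$$\ell(v)\ge\frac{Ce^{\varepsilon\tau}}{\tau\sigma},$$
with $C>0$ depending only on $\alpha$. For large $\sigma$, this exceeds $1/\sigma$. Hence $\ell^{-1}(1/\sigma)\ge(1-\varepsilon)\Psi_\alpha(\sigma)$. $\blacksquare$

The function $\ell$ is the Laplace transform of a lognormal distribution, and (9) is a form of the pantograph equation. Equations of this kind, and the growth rates they produce, are classical (Mahler, 1940; Kato and McLeod, 1971).

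A polynomial award becomes possible once the guaranteed fraction falls polynomially with the size of the hierarchy. For $\beta\in(0,1)$, define $\theta\in(0,\pi/3)$, $T\ge2$ and $\kappa$ by
$$2\cos\theta=2-\beta,\qquad T=\Big\lceil\frac\pi{2\theta}-\frac12\Big\rceil,\qquad \kappa=\kappa(\beta)=\frac{\sin\theta}{\sin T\theta}.$$
For instance, $\kappa(\beta)=1/(2-\beta)$ for $\beta\ge(3-\sqrt5)/2$, whereas $\kappa(1/4)=16/33$. As $\beta\to0$, $\kappa(\beta)\sim\sqrt\beta$.

**Theorem 3.** *Let $a_m=m^{-\beta}$, with $0<\beta<1$. As $S\to\infty$,*
$$V(S)\asymp\begin{cases}(S/\ln S)^{\kappa}&\text{if $\pi/\theta$ is an odd integer,}\\ S^{\kappa}&\text{otherwise.}\end{cases}$$
*A single admissible rule attains this order in all two-agent problems.*

*Proof:* Let
$$\nu_t=\frac{\sin t\theta}{\sin\theta},\qquad \omega_t=\nu_{t+1}-\nu_t=\frac{\cos((t+\frac12)\theta)}{\cos(\theta/2)}.$$
Then $\nu_0=0$, $\nu_1=\omega_0=1$, $\nu_T=1/\kappa$, and $\omega_{t+1}=\omega_t-\beta\nu_{t+1}$. Moreover,
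$$\omega_0>\dots>\omega_{T-1}>0\ge\omega_T,$$
and $\omega_T=0$ exactly when $\pi/\theta$ is an odd integer.

Let $\omega$ be the piecewise affine function on $[0,\nu_T]$ that interpolates the points $(\nu_t,\omega_t)$, and let $\rho(\nu)=\nu+\omega(\nu)$. The function $\omega$ is decreasing. As $\rho(\nu_t)=\nu_{t+1}$, the function $\rho$ maps $[0,\nu_{T-1}]$ increasingly onto $[1,\nu_T]$. We have
$$\omega(\nu)=1-\beta\nu\ \text{ on }[0,1],\qquad \omega(\rho(\nu))=\omega(\nu)-\beta\rho(\nu)\ \text{ on }[0,\nu_{T-1}]. \tag{10}$$
Indeed, these identities hold at the points $\nu_t$ in their ranges, and both sides are affine in between.

**Upper bound.** Take an admissible rule and a two-agent problem in which $y=y_1$ is large. Suppose that $W_k\ge kb$ for some integer $k\ge1$ and some $b\ge4$. Put
$$k'=\lfloor kb/2\rfloor,\qquad b'=\tfrac12\,b\,(kb)^{-\beta}.$$
Then $k'\ge2k$ and $k'+1\le kb$. By (3), $W_n-W_{n-1}\ge b'$ for $k<n\le k'$. As $b'\le b$, it follows that $W_{k'}\ge k'b'$.

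Suppose also that $k\asymp y^\nu$ and $b\asymp y^{\omega(\nu)}$, with $0\le\nu\le\nu_{T-1}$. The requirement $b\ge4$ then holds for large $y$, as $\omega(\nu)\ge\omega_{T-1}>0$. By (10),
$$k'\asymp y^{\rho(\nu)}\qquad\text{and}\qquad b'\asymp y^{\omega(\rho(\nu))},$$
uniformly in $\nu$.

Now start from any integer $k\in[1,\sqrt y\,]$, and let $\xi=\log_yk$ and $b=\frac12y(2k)^{-\beta}\asymp y^{\omega(\xi)}$. Applying (3) to $W_1=y+1$ shows that $W_n-W_{n-1}\ge b$ for $2\le n\le k$. Hence $W_k\ge kb$. Apply the step above $T-1$ times. For $t\le T$, the $t$-th iterate of $\rho$ sends $\xi$ to $\nu_t+\xi\omega_t$. We therefore reach an index
$$N_k\asymp y^{\nu_{T-1}}k^{\omega_{T-1}}=o(y^{\nu_T})$$
such that the increments $W_n-W_{n-1}$ with $N_k/2<n\le N_k$ add up to at least a positive constant times $y^{\nu_T}k^{\omega_T}$.

All increments are nonnegative, and $S\ge W_n-n$. Taking $k=1$ thus gives $y^{\nu_T}=O(S)$.

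If $\omega_T=0$, take $k=1,D,D^2,\dots$ up to $\sqrt y$, where $D$ is a large integer depending only on $\beta$. The intervals $(N_k/2,N_k]$ are then disjoint, and their number has order $\ln y$. Hence $y^{\nu_T}\ln y=O(S)$. These are the required upper bounds.

**Construction.** For $q>1$, put $A=q^{\nu_T}$ and $x^*=q^{\nu_{T-1}}$. Define the nonincreasing function
$$g(x)=q^{\omega(\log_qx)}\ \text{ for } 1\le x\le A,\qquad g(x)=q^{\omega_T}\le1\ \text{ for } x>A.$$
On $[1,A]$, let $R(x)=xg(x)=q^{\rho(\log_qx)}$. On $[1,x^*]$, it increases from $q$ to $A$. By (10),
$$x^\beta g(x)=g(1)\ \text{ on }[1,q],\qquad R(x)^\beta g(R(x))=g(x)\ \text{ on }[1,x^*]. \tag{11}$$

Let $\delta\in(0,1)$ be the smallest slope of $\rho$ on $[0,\nu_{T-1}]$. For $1\le j\le x\le x^*$ we have $R(j)\le R(x)(j/x)^\delta$, so
$$\sum_{j\le x}g(j)\le R(x)\,x^{-\delta}\sum_{j\le x}j^{\delta-1}\le \frac{R(x)}\delta. \tag{12}$$
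On $[x^*,A]$, we have $R(x)=A(x/x^*)^{\omega_T/\omega_{T-1}}$. Hence $\sum_{j\le A}g(j)$ is $O(A)$ if $\omega_T<0$, and $O(A\ln A)$ if $\omega_T=0$.

For each large $B$, we can therefore choose $q$ so that $A\le B$ and $\sum_{j\le A}g(j)\le B$, with $q\asymp B^\kappa$ in the first case and $q\asymp(B/\ln B)^\kappa$ in the second. Let $w_j=\delta g(j)/2$ for $j\le B$, and $w_j=0$ otherwise. For the remaining small budgets, use the zero schedule.

The entries with $j\le A$ add up to at most $B/2$, and so do the others. This gives (4). For (5), we distinguish three cases.

- If $m\le q$, then $m^\beta w_m=w_1$ by (11), and the sum in (5) is zero.
- If $q<m\le B$, choose $x\in[1,x^*]$ with $R(x)=\min\{m,A\}$. By (11), $m^\beta g(m)\ge g(x)$. Only indices $j<x$ contribute to the sum, which is thus at most $m$ by (12).
- If $m>B$, then (5) follows from (4).

By Lemma 2, the capped rule is admissible. In two-agent problems with $S$ large, it gives $y_1\ge\delta q/2-2$, with $q$ chosen for $B=S$. $\blacksquare$

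### 3.4 All for one

The awards found so far are small, but they grow without bound. Under a constant guaranteed fraction, lowest rank consistency prevents even that. Given a rule, let
$$f(u)=\phi_1(\{1,2\},(u,0),(0,0))$$
be the award of a lone subordinate who generates all the revenue, when needs are null.

**Theorem 4.** *Let $a_m\equiv\alpha\in(0,1]$.*

*(i) If an admissible rule satisfies lowest rank consistency, then $\liminf_{u\to\infty}f(u)\le1+1/\alpha$. In particular, if $f$ is nondecreasing, then $f(u)\le1+1/\alpha$ for all $u$.*

*(ii) There is an admissible rule satisfying lowest rank consistency for which $f$ is nondecreasing and $f(u)=1+1/\alpha$ for all $u\ge3+1/\alpha$.*

*Proof of (i):* Suppose instead that $f(u)\ge1+p$ for all $u\ge U$, where $p>1/\alpha$ and $U>0$. Choose $\varepsilon>0$ with $(1+\varepsilon)/\alpha<p$. Note that $\varepsilon<p$.

Let $P=(\{1,2\},(S,0),(0,0))$. In $P_n$, let $t_n$ be the award of the top agent and $e_n$ that of the agent just below him. Put $t_0=S$. As needs are null and the lowest agent holds all the revenue, consistency can be applied $n-1$ times. It gives $e_n=f(e_n+t_n)$. By splitting-proofness,
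$$t_{n-1}-t_n\ge e_n-1\qquad\text{for } n\ge1.$$
As $t_n\ge0$, there is a first index $N$ with $e_N\le1+\varepsilon$.

At each step $n<N$, the top agent's award falls by more than $\varepsilon$. It falls by at least $p$ if $t_n\ge U$. There are thus at most $S/p$ such steps with $t_n\ge U$, and at most $1+U/\varepsilon$ with $t_n<U$. Hence $N\le S/p+U/\varepsilon+2$.

Since $f(e_N+t_N)<1+p$, we have $t_N<U$. By order preservation, each subordinate in $P_N$ receives at most $(1+\varepsilon)/\alpha$. Adding up the awards,
$$S\le U+\frac{1+\varepsilon}{\alpha}\Big(\frac Sp+\frac U\varepsilon+2\Big).$$
The coefficient of $S$ on the right is below one, so this fails for large $S$. $\blacksquare$

*Proof of (ii):* Let $\eta=1/\alpha-1$. For $m\ge2$, cover all needs, and then distribute the surplus in four stages until it runs out.

1. The first $m$ units are divided equally among all agents.
2. The next $\eta(m-1)$ units go to the subordinates, who are served from the bottom up with $\eta$ each.
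3. The next two units are divided equally between agents $m-1$ and $m$.
4. The remainder goes to agent $m$.

Needs lower bound and the claims on $f$ are immediate. Order preservation holds throughout. In stage 1, net awards are equal. In stage 2, they all lie in $[1,1/\alpha]$. Afterwards, agents below $m-1$ have $1/\alpha$, agent $m-1$ has $1/\alpha+x$ for some $x\in[0,1]$, and agent $m$ has at least $1+x$.

If $m\ge3$, deleting agent $1$ with his award reduces the surplus by exactly what he received in stages 1 and 2. Each stage then gives the others what it gave them before. The case $m=2$ is trivial, so consistency holds.

Finally, consider a $k$-split. If $S<m+k$, the top agent and his followers obtain a net total of
$$(k+1)\frac S{m+k}\le k+\min\Big\{1,\frac Sm\Big\}\le k+y_m.$$
If $S\ge m+k$, the net total of the original subordinates is at most
$$m-1+\min\{\eta(m-1)+1,\ S-m\}$$
before the split, and exactly
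$$m-1+\min\{\eta(m-1),\ S-m-k\}$$
after it. They lose at most $k$, which is (1). $\blacksquare$

In particular, take a consistent admissible rule with exact order preservation and $f$ nondecreasing. However much revenue the lone subordinate brings, he receives at most twice the need of a follower.

## 4 Further insights

### 4.1 When followers declare their needs

So far, the top agent has paid for his followers privately. He might instead enter their needs in the accounts of the venture. The natural domain is then the set $\mathcal Z^\star$ of Arribillaga et al. (2026), where $z\le r$ is replaced by $S\ge0$.

Redefine a $k$-split as a problem in $\mathcal Z^\star$ with the same data for agents $1,\dots,m-1$, and with
$$\sum_{j\ge m}r'_j=r_m,\qquad\sum_{j\ge m}z'_j=z_m+k.$$
Splitting-proofness is defined by the same inequality as before, and is still equivalent to (1).

**Proposition 2.** *Proposition 1 and Theorems 2 and 3 hold on $\mathcal Z^\star$ with this notion of a split.*

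*Proof:* We adapt the two lemmas. For Lemma 1, give the inserted agents zero revenue and a need of one. Then $P_n$ has surplus $S-(n-m+1)$, and it lies in $\mathcal Z^\star$ for $n\le n^*=m-1+\lfloor S\rfloor$. In this range the proof is unchanged, and $W_n\le S+m-1$. For $n>n^*$, define $W_n=W_{n^*}$. Then $W_k-n<0$ for every $k$, so (3) holds trivially. The upper bounds used only the conclusions of Lemma 1 and the value of $W_{m-1}$.

For Lemma 2, use the schedule $w(S+m)$. The budget $S+m$ is unchanged by splits, so only the top agent's award requires a new check. If (6) is zero, all subordinates have zero net awards and $y_m=S\ge0$. Otherwise, by (4),
$$y_m=S+m-\sum_{j<m}w_j\ge w_m,$$
as before. Each subordinate now obtains at least $w_{m-1}(S+m)-2$. In Theorem 2, the entries of the schedule are nondecreasing in the budget, so the guarantee is preserved. In the two-agent results, replacing $S$ by $S+2$ does not affect the order. $\blacksquare$

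### 4.2 When awards cannot depend on superiors

We return to $\mathcal Z$. *Highest rank independence* requires the subordinates' awards not to depend on the top agent's revenue and need. Under this additional axiom, the bounds of Theorems 1 and 2 remain sharp once $S$ is replaced by $S^-=\sum_{i<m}(r_i-z_i)$.

For the upper bounds, set the top agent's revenue equal to his need. For the rules, compute the subordinates' awards from $S^-$ and give the top agent the rest. A split can only raise $S^-$, and both $h_m$ and the schedule of Theorem 2 are nondecreasing in their argument. The proofs of (1) therefore still apply.

With exact order preservation, one can also impose *superior independence*, under which no award depends on the data of a higher-ranked agent. Give subordinate $i$ the net award
$$h_m\Big(\sum_{j\le i}(r_j-z_j)\Big).$$
These amounts are nonnegative, nondecreasing in $i$, and at most $S/m$, and (2) gives splitting-proofness. The rule is thus admissible. It attains the bound of Theorem 1 whenever the lowest-ranked agent generates the whole surplus. We do not know whether the bounds of Theorems 2 and 3 can be attained under superior independence.
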